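# THE IMPLICIT COMPLEMENTARITY PROBLEM: A SQUARE-ROOT LAW FOR THE NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how often the obstacle mapping of an implicit complementarity problem must be evaluated under the hypotheses of Pang's convergence theorem. Suppose that the Lipschitz matrix is known, that the contraction factor in a known weighted maximum norm is $1-\gamma$, and that each component of the obstacle depends on at most $s$ of the $n$ variables. We give a randomized splitting method which, in exact arithmetic, uses $\sqrt s$ evaluations per digit of accuracy, up to logarithmic factors. In particular, about $\sqrt n$ evaluations per digit suffice without any sparsity. No smoothness, monotonicity or symmetry is assumed. For $n\ge s(s+1)$ and $\gamma\le s^{-2/3}$, the exponent $1/2$ of $s$ is optimal, and deterministic methods need exponent at least $2/3$.

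**Key Words.** Implicit complementarity, matrix splitting, componentwise contraction, randomized method, oracle complexity.

## 1. Introduction

Let $A$ be an $n\times n$ matrix, $b$ an $n$-vector, and $m:R^n\to R^n$. The implicit complementarity problem (ICP) asks for a vector $x$ with
$$Ax+b\ge0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0 .$$
Pang [14] proved the convergence of a splitting iteration that evaluates $m$ once and solves one linear complementarity problem (LCP) per step. As shown below, his hypotheses provide a nonnegative matrix $E$, a positive diagonal matrix $D$, a vector $d>0$ and a number $\gamma\in(0,1/2]$ such that
$$|m(u)-m(v)|\le E|u-v|\quad\text{for all }u,v,\tag{1a}$$
$$\max(E,\,|I-D^{-1}A|)\,d\le(1-\gamma)d .\tag{1b}$$
Absolute values and maxima are taken entrywise. We regard $A,b,E,D,d,\gamma$ as known. The mapping $m$ is available only through *evaluations*, each of which returns one vector $m(x)$. Let $s$, with $1\le s\le n$, bound the number of nonzeros in each row of $E$.

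Under (1), fixed point iteration reduces the error by a factor $\varepsilon$ with $O(\gamma^{-1}\ln(1/\varepsilon))$ evaluations. This is slow when $\gamma$ is small, as it is for fine discretizations. We prove that
$$O\big(\sqrt s\,\Lambda^{10}\ln(1/\varepsilon)\big),\qquad \Lambda=\ln\frac{n\ln(1/\varepsilon)}{\gamma\delta},\tag{2}$$
evaluations suffice with probability $1-\delta$. This is the total number of evaluations. By comparison, a single finite-difference Jacobian takes at least $s+1$. We also prove that, for large dimension and small $\gamma$, the factor $\sqrt s$ is necessary up to logarithms, and that no deterministic method attains it.

Componentwise contractions are classical [13]. The known general methods that avoid the factor $1/\gamma$ pay a factor $n$ instead. Huang, Khachiyan and Sikorski [7] obtain such a bound for Euclidean contractions, and Chen, Li and Yannakakis [5, 6] for the maximum norm. For mappings that are merely nonexpansive in the maximum norm, a nearly linear dependence on $n$ is unavoidable at high accuracy, even with randomization [12]. Thus the componentwise information in (1a) makes a sublinear count possible.

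Several tools are borrowed. Gaussian difference quotients are studied in [11], and the stability of Gaussian samples under small shifts is exploited in [4]. Improving a solver with test vectors that it produces itself is the idea of bootstrap multigrid [3]. Gradually lowering a diagonal shift is used for M-matrices in [1]. Our heavy-tailed right-hand sides are modeled on Indyk's sketches [8], and inequality (10) is a discrete form of Moser's logarithmic estimate [9]. The lower bounds adapt Nemirovski's method of revealing one hidden vector at a time [10] and a rounding argument in the manner of Beck and Fiala [2].

Section 2 describes the method, Section 3 proves (2), and Section 4 gives the lower bounds.

## 2. A Randomized Splitting Method

We write $\|\cdot\|$ for the maximum norm, $\|x\|_d=\max_i|x_i|/d_i$, and $\mathbf 1$ for the vector of ones. Products, quotients and functions of vectors are componentwise. A scalar added to or compared with a vector stands for that multiple of $\mathbf 1$. The projection of $x$ onto the box $[-Y,Y]$ is $[x]_Y$, and $\operatorname{sgn}0=1$. A stochastic matrix is a nonnegative matrix with unit row sums.

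A mapping $F:R^n\to R^n$ is in *standard form*, with parameters $(n,s,\gamma)$, if a stochastic matrix $P$ is known such that
$$|F(x)-F(y)|\le(1-\gamma)P|x-y|\quad\text{for all }x,y,\tag{3}$$
and, for each $i$, either $F_i$ is affine or row $i$ of $P$ has at most $s$ nonzeros. Such a mapping has a unique fixed point.

**Proposition 2.1.** (a) The hypotheses of [14, Theorem 3.2] imply (1).

(b) Under (1), the ICP has a unique solution $z$. Moreover, $z/d$ forms the first $n$ components of the fixed point of a mapping $F$ in standard form with parameters $(2n,s+1,\gamma/2)$. Evaluating $F$ takes one evaluation of $m$. A point $x^0$ with $\|x^0-z\|_d\le\rho$ yields a point within $\rho$ of this fixed point.

*Proof.* (a) Pang assumes (1a) and a splitting $A=B-C$, where $B$ is an H-matrix with positive diagonal part $D$ and comparison matrix $\bar B$. He also assumes that $\bar B^{-1}\max(DE,|C|)$ has spectral radius less than one. By [14, Proposition 3.4], $Q=\bar B-\max(DE,|C|)$ is then a nonsingular M-matrix, so $Qd>0$ for some $d>0$. Since $\max(E,|I-D^{-1}A|)\le I-D^{-1}Q$, condition (1b) holds for some $\gamma$.

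(b) Put $S=I-D^{-1}A$ and $q=-D^{-1}b$. The ICP is equivalent to $x=\max(m(x),Sx+q)$, and the right side is a contraction in $\|\cdot\|_d$. Rescale the variables so that $d=\mathbf 1$.

Let $I_i=\{j:E_{ij}>0\}$, $w_i=\sum_{j\notin I_i}|S_{ij}|$ and $\beta=1-\gamma/2$. Define
$$F_i(x,t)=\max\Big\{m_i(x),\ \sum_{j\in I_i}S_{ij}x_j+\frac{w_i}{\beta}t_i+q_i\Big\},\qquad F_{n+i}(x,t)=\frac{\beta}{w_i}\sum_{j\notin I_i}S_{ij}x_j ,$$
with $F_{n+i}=0$ if $w_i=0$. Eliminating $t$ from the fixed point equation gives back the ICP.

The function $F_i$ depends on at most $s+1$ variables, and its Lipschitz coefficients sum to at most $(1-\gamma)/\beta\le\beta$. The function $F_{n+i}$ is affine, and its Lipschitz coefficients sum to at most $\beta$. To obtain $P$, normalize each row of coefficients to have sum one, replacing any zero row by a unit vector. Finally, complete $x^0$ by $t^0_i=F_{n+i}(x^0,0)$. Q.E.D.

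It suffices to describe one step of the method. Let $F$ be in standard form, with a fixed point $z$ satisfying $\|z\|\le1$. Put
$$\sigma=\operatorname{sgn}z,\qquad a=\max(|z|,\tfrac12),\qquad J_{ij}=\sigma_iP_{ij}\sigma_j .$$
The method does not know these quantities. It treats $F$ as if it were affine with matrix $J$. We shall see that wherever this is inaccurate, an average of values of $F$ gains a compensating term in the direction of $z$. The main task is to work with $J$ without knowing its signs.

Fix $L\ge\ln(4n/\gamma)$ and a sufficiently large absolute constant $C_0$. Let $N$ be the least odd integer exceeding $C_0L$, and set
$$h=\frac1{C_0\sqrt L},\qquad \mu=\frac{h}{16000\sqrt s},\qquad T=\lceil\log_2(4n/\gamma)\rceil,\qquad \theta=\frac{\mu}{8T},$$
$$\nu=1+\ln 2n,\qquad \alpha=\frac1{5\cdot10^6N\nu^2},\qquad M=\Big\lceil\frac{\ln 8n}{\alpha}\Big\rceil,\qquad R=\Big\lceil\frac{300T\nu}{\alpha}\Big\rceil .$$

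**Algorithm I.** (An approximate product $\tilde J(v)$.) Let $\tilde J(0)=0$. For $v\ne0$, put $t=h/(100\|v\|_2)$ and draw fresh independent Gaussian vectors $\xi^1,\dots,\xi^N$ with mean zero and covariance $h^2I$. Return the componentwise median of
$$\big(F(\xi^l+tv)-F(\xi^l)\big)/t,\qquad l=1,\dots,N .$$

A *model* is a pair $(\hat J,k)$, consisting of a matrix with $|\hat J|=P$ and a vector with $\gamma\le k\le2$. The number $k_i$ estimates the error in row $i$ of $\hat J$. For a given model we write $K=4k$.

**Algorithm II.** (Splitting.) The input is a model, a vector $g$, and a vector $Y>0$ with $\max Y\le2n\min Y$. Start from $x^0=p^0=0$. For $t=0,\dots,T$, solve
$$x^{t+1}=\Big[\frac{\hat Jx^{t+1}+p^t+g}{1+K}\Big]_Y\tag{4}$$
and put
$$v^t=x^{t+1}-x^t,\qquad p^{t+1}=p^t+\big[\tilde J(v^t)-\hat Jv^t\big]_{2\|v^t\|k}.$$
Return $\operatorname{Sol}(g,Y)=x^{T+1}$.

Equation (4) is a box-constrained LCP with the known matrix $I+\operatorname{diag}K-\hat J$, which is strictly diagonally dominant with positive diagonal. It has a unique solution, and solving it requires no evaluations.

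**Algorithm III.** (Improving a model.) Put $\lambda=\alpha K$ and perform $N$ independent trials of the following kind.

1. Draw $f$ with independent components $f_j=\pm\min(1/U_j,2n)$, where $U_j$ is uniform on $(0,1)$ and the sign is fair and independent of $U_j$.
2. Solve the linear system $(1+\lambda)Y=PY+\lambda|f|$.
3. From $x^{(0)}=0$, compute $x^{(l+1)}=\operatorname{Sol}(\lambda f+(K-\lambda)x^{(l)},Y)$ for $0\le l<M$.
4. Put $\tau=\operatorname{sgn}x^{(M)}$ and $y=\tilde J(\tau)$. Form the model
$$\hat J^\tau_{ij}=(\operatorname{sgn}y_i)P_{ij}\tau_j,\qquad k^\tau_i=\max(\gamma,1-|y_i|).$$

For each $i$, take row $i$ and the number $k_i$ from whichever of the old model and the $N$ new models has the smallest $k_i$. Return the resulting model $(\hat J',k')$.

In step 2 we have $Y=\Pi|f|$, where $\Pi=(I+\operatorname{diag}\lambda-P)^{-1}\operatorname{diag}\lambda$ is stochastic. Hence $1\le Y\le2n$, as Algorithm II requires.

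**Algorithm IV.** (One step.) Apply Algorithm III $T$ times in succession, starting from the model $(P,2\cdot\mathbf 1)$. With $N$ fresh Gaussian vectors as in Algorithm I, compute
$$c=\frac1{2N}\sum_{l=1}^N\big(F(\xi^l)+F(-\xi^l)\big).$$
Using the last model and $x^{(0)}=0$, compute $x^{(l+1)}=\operatorname{Sol}(c+Kx^{(l)},\theta\mathbf 1)$ for $0\le l<8R$. Return $x^{(8R)}$.

We have $N,T,\nu=O(L)$, $M=O(L^4)$ and $R=O(L^5)$. Algorithm IV therefore calls Algorithm I $O(L^7)$ times, solves $O(L^7)$ LCPs and linear systems, and makes $O(L^8)$ evaluations.

## 3. A Convergence Theory

We repeatedly use the following *comparison principle*. Let $\kappa>0$ be a vector. If
$$((1+\kappa)u-Pu)_i\le((1+\kappa)w-Pw)_i\quad\text{whenever }u_i>w_i,$$
then $u\le w$. Indeed, the displayed inequality cannot hold at an index where $u-w$ attains a positive maximum.

The first result relates the error of Algorithm I to the compensating term in $c$.

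**Proposition 3.1.** There is a nonrandom matrix $\Phi\ge0$, with row sums $\varphi=\Phi\mathbf 1\ge\gamma$, for which the following hold.

(a) Except with probability $2nNe^{-1/(32h^2)}+ne^{-N/20000}$,
$$\sigma c\ge|z|-Pa+\mu\varphi .\tag{5}$$

(b) For each fixed $v$, except with probability $ne^{-N/8}$,
$$|\tilde J(v)-Jv|\le\Phi|v| .\tag{6}$$

*Proof.* Define
$$\psi_i(y)=\sigma_iF_i(y)-|z_i|+\sum_jP_{ij}(a_j-\sigma_jy_j).$$
By (3), $\psi_i$ is nonincreasing in each of the quantities $\sigma_jy_j$. If $\|y\|\le1/4$, then $a_j-\sigma_jy_j\ge\max(|z_j-y_j|,1/4)$. Since $|z_i|=\sigma_iF_i(z)$, condition (3) gives
$$\psi_i(y)\ge\gamma/4\quad\text{for }\|y\|\le1/4.\tag{7}$$
Let $\bar\psi_i$ be the average of the $2N$ values $\psi_i(\pm\xi^l)$ in Algorithm IV. Then
$$\sigma_ic_i=|z_i|-(Pa)_i+\bar\psi_i,\qquad \psi_i(y+u)-\psi_i(y)=\sigma_i\big(F(y+u)-F(y)-Ju\big)_i.\tag{8}$$
We shall define numbers $\beta_{ij}\ge0$ and take $\Phi=20(\beta_{ij})+\gamma I$.

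If $F_i$ is affine, write $\psi_i(y)=\psi_i(0)-\sum_j\beta_{ij}\sigma_jy_j$. Applying (7) at $y=\sigma/4$ gives
$$\bar\psi_i=\psi_i(0)\ge\Big(\gamma+\sum_j\beta_{ij}\Big)\Big/4\ge\mu\varphi_i.$$
By (8), both assertions always hold in this row.

In any other row, $\psi_i$ depends on a set $I_i$ of at most $s$ variables. Let $\xi$ be Gaussian as in Algorithm I. Then
$$\Pr(\|\xi\|>1/4)\le2ne^{-1/(32h^2)}\le0.01.$$
Choose a quantile $q$ with
$$\Pr(\psi_i(\xi)>q)\le0.01\le\Pr(\psi_i(\xi)\ge q).$$
By (7), $q>0$. Put $\chi=\min(\max(\psi_i,0),q)$ and $\beta_{ij}=\mathbb E|\partial_j\chi(\xi)|$. The function $\chi$ is Lipschitz and has the same monotonicity as $\psi_i$. Gaussian integration by parts therefore yields
$$\sum_j\beta_{ij}=-h^{-2}\,\mathbb E\Big[\chi(\xi)\sum_{j\in I_i}\sigma_j\xi_j\Big]\le\frac{q\sqrt s}{h}.$$

By Hoeffding's inequality, outside an event of the probability stated in (a), all samples satisfy $\|\xi^l\|\le1/4$, and in every such row at least $N/200$ of them satisfy $\psi_i(\xi^l)\ge q$. In that case
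$$\bar\psi_i\ge\max(\gamma/4,\ q/400)\ge\gamma/8+q/800\ge\mu\varphi_i .$$
This proves (a).

For (b), let $u=tv$, so that $\|u\|_2=h/100$. The event $\mathcal A=\{|\xi^Tu|\le h^2/10\}$ has probability at least $0.99$. On $\mathcal A$, the Gaussian density at $\xi$ is at most twice its value at $\xi+ru$, for $0\le r\le1$. Hence, for every measurable $G\ge0$,
$$\mathbb E[1_{\mathcal A}G(\xi+ru)]\le2\,\mathbb E\,G(\xi).$$
Integrating $\nabla\chi$ along the segment from $\xi$ to $\xi+u$, we obtain
$$\mathbb E\big[1_{\mathcal A}|\chi(\xi+u)-\chi(\xi)|\big]\le2\sum_j\beta_{ij}|u_j|.$$

Now exclude four events:

- the complement of $\mathcal A$, of probability at most $0.01$;
- $\psi_i(\xi)\notin[0,q]$, of probability at most $0.02$;
- $\mathcal A$ together with $\psi_i(\xi+u)\notin[0,q]$, of probability at most $0.04$;
- $\mathcal A$ together with $|\chi(\xi+u)-\chi(\xi)|>20\sum_j\beta_{ij}|u_j|$, of probability at most $0.1$.

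By (8), one difference quotient thus satisfies row $i$ of (6) with probability greater than $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-N/8}$. Summing over the rows proves (b). Q.E.D.

For the analysis, replace any answer of Algorithm I that violates (6) by $Jv$. Each call uses fresh samples, so this alters the run with probability at most $ne^{-N/8}$ times the number of calls. We may therefore assume that (6) always holds. Nothing else about these answers will be used.

Call a model *valid* if $|J-\hat J|\mathbf 1\le k+\varphi$. The initial model is valid. The next result shows that the residual left by Algorithm II is controlled by $\varphi$, however large $k$ may be.

**Proposition 3.2.** For each valid model there is a matrix $\Psi\ge0$, depending only on the model, $J$ and $\Phi$, such that $\Psi\mathbf 1\le7T\varphi$ and every output $x=\operatorname{Sol}(g,Y)$ satisfies
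$$x=\Big[\frac{Jx+g+r}{1+K}\Big]_Y\quad\text{for some } r \text{ with } |r|\le\Psi Y .$$

*Proof.* Subtracting consecutive equations (4) gives
$$(1+K)|v^{t+1}|\le P|v^{t+1}|+2\|v^t\|k.$$
At an index maximizing $|v^{t+1}|$, this shows that $\|v^{t+1}\|\le\|v^t\|/2$. Thus $\|v^T\|\le2^{-T}\|Y\|$.

Obtain $\Phi'$ from $\Phi$ by adding row $i$ of $|J-\hat J|$ for each $i$ with $\varphi_i>k_i$. Validity gives $\Phi'\mathbf 1\le3\varphi$. We claim that
$$|p^{t+1}-p^t-(J-\hat J)v^t|\le\Phi'|v^t|.$$
If $\varphi_i\le k_i$, the number $((J-\hat J)v^t)_i$ lies in the interval of projection, and the claim follows from (6). Otherwise, projecting that number moves it by at most its absolute value, which the added row covers.

By (4), the output satisfies the asserted equation with
$$r=p^T-(J-\hat J)x=\sum_{t<T}\big(p^{t+1}-p^t-(J-\hat J)v^t\big)-(J-\hat J)v^T.$$
Here $|v^t|\le2Y$, and the last term is bounded by $2^{1-T}\|Y\|\le\gamma Y$. So $\Psi=2T\Phi'+\gamma I$ has the required properties. Q.E.D.

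We now show that Algorithm III halves $k$, apart from two kinds of terms. Multiples of $\varphi$ will be absorbed by (5). Terms $Pu-u$ with bounded $u$ will be absorbed by the comparison principle.

**Proposition 3.3.** Let $R_0=141T\nu/\alpha$. Applied to a valid model, Algorithm III returns a valid model. Except with probability $n(0.91)^N$, there is a vector $u$ with
$$k'\le k/2+R_0\varphi+Pu-u,\qquad 0\le u\le R_0 .$$

*Proof.* Row $i$ of $|J-\hat J^\tau|$ has sum $1-(\operatorname{sgn}y_i)(J\tau)_i$. By (6), this is at most $k_i^\tau+\varphi_i$, which proves validity. Since $\varphi\ge\gamma$, we also have
$$k^\tau\le1-|J\tau|+\varphi .\tag{9}$$

*The error in one trial.* Let $X=\sigma\,\Pi(\sigma f)$. Then $(1+\lambda)X=JX+\lambda f$ and $|X|\le Y$. By Proposition 3.2, the errors $e^l=|x^{(l)}-X|$ satisfy $e^l\le2Y$ and
$$(1+K)e^{l+1}\le Pe^{l+1}+(K-\lambda)e^l+\Psi Y.$$
Let $W\ge0$ be the unique solution of the contractive equation
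$$W=\min\Big(2Y,\ \frac{PW+\Psi Y}{1+\lambda}\Big).$$
Then $e^l\le W+2n(1-\alpha)^l$ for every $l$. This is clear for $l=0$. At an index where it would fail for $l+1$, we have $W_i<2Y_i$, and therefore
$$((1+K)W-PW)_i=((K-\lambda)W+\Psi Y)_i.$$
Since $K-\lambda=(1-\alpha)K$, the comparison principle completes the induction. In particular,
$$|x^{(M)}-X|\le W+1/4.$$

Given the model, the vectors $X,Y,W$ depend only on $f$. We have $\mathbb E|f_j|=\nu$, so $\mathbb EY=\nu\mathbf 1$. Hence $\bar W=\mathbb EW$ satisfies
$$0\le\bar W\le2\nu,\qquad 0\le\lambda\bar W\le7T\nu\varphi+P\bar W-\bar W .$$
Call row $i$ *quiet* if $\bar W_i\le1/80$. In every other row,
$$k_i'\le k_i=\frac{\lambda_i}{4\alpha}\le\frac{20}{\alpha}\,\lambda_i\bar W_i .$$

*A successful trial for each quiet row.* The indices $j$ with $\Pi_{ij}\ge1/(2n)$ carry at least half the mass of row $i$ of $\Pi$. For each of them, $\Pi_{ij}|f_j|\ge1$ with probability $\Pi_{ij}$, independently. So some term of $\sum_j\Pi_{ij}\sigma_jf_j$ has modulus at least one with probability at least $1-e^{-1/2}$.

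Given all the moduli, the first such term has the same sign as the sum of the others with probability $1/2$. Thus $\Pr(|X_i|\ge1)>0.19$. If row $i$ is quiet, Markov's inequality now shows that
$$|X_i|\ge1,\qquad Y_i\le20\nu,\qquad W_i\le1/4$$
hold together with probability at least $0.19-0.05-0.05=0.09$. Call such a trial *successful for $i$*. Except with probability $n(0.91)^N$, every quiet row has a successful trial.

*The signs in a successful trial.* In any trial, put $Z^\pm=2Y\pm\sigma X+W+1/4$. The definition of $W$ and the inequality $PY\le(1+\lambda)Y$ give $PW\le(1+\lambda)W$. Also $(1+\lambda)\sigma X-P(\sigma X)=\lambda\sigma f$. It follows that each $Z\in\{Y,Z^+,Z^-\}$ satisfies
$$1\le Z\le11n,\qquad PZ\le(1+\lambda)Z.$$
With $\omega(t)=e^t-1-t\ge0$, the second inequality gives
$$\sum_jP_{ij}\,\omega\big(\ln(Z_j/Z_i)\big)\le\lambda_i+\ln Z_i-(P\ln Z)_i .\tag{10}$$
Put $w=3\ln(11n)-\ln(YZ^+Z^-)$, so that $0\le w\le6\nu$. The right sides of the three inequalities (10) add up to component $i$ of
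$$\Gamma=3\lambda+Pw-w\ge0 .$$

Suppose the trial is successful for $i$. Let $\epsilon=\operatorname{sgn}(\sigma_iX_i)$ and $Z=Z^{-\epsilon}$. Then
$$Z_i\le2Y_i-\frac12\le2Y_i\Big(1-\frac1{80\nu}\Big).$$
If $\tau_j\ne\epsilon\sigma_j$, then $\epsilon\sigma_jx_j^{(M)}\le0$. This forces $\epsilon\sigma_jX_j\le W_j+1/4$, that is, $Z_j\ge2Y_j$. For such $j$, one of $\ln(Z_j/Z_i)$ and $\ln(Y_j/Y_i)$ has modulus at least $1/(160\nu)$.

The function $\omega$ increases away from zero, and $\omega(t)\ge t^2/3$ for $|t|\le1$. So (9) and (10) yield
$$k_i'\le\varphi_i+2\sum_{j:\,\tau_j\ne\epsilon\sigma_j}P_{ij}\le\varphi_i+2\cdot10^5\nu^2\,\Gamma_i .$$

*Conclusion.* The vector $\lambda\bar W$ and all the vectors $\Gamma$ are nonnegative. We may therefore add the bounds for the two kinds of rows and sum over all trials:
$$k'\le\varphi+2\cdot10^5\nu^2\sum_{\rm trials}(3\lambda+Pw-w)+\frac{20}\alpha\big(7T\nu\varphi+P\bar W-\bar W\big).$$
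The terms in $\lambda=4\alpha k$ total $0.48k$. The coefficient of $\varphi$ is at most $R_0$. Finally,
$$u=2\cdot10^5\nu^2\sum_{\rm trials}w+\frac{20}{\alpha}\bar W$$
lies between $0$ and $41\nu/\alpha\le R_0$. Q.E.D.

**Proposition 3.4.** With probability at least $1-e^{-L}$, Algorithm IV returns a vector $x$ with $\|x-z\|\le1-\theta/2$.

*Proof.* For $C_0$ large enough, the exceptional probabilities above sum to at most $e^{-L}$. Assume that none of the exceptional events occurs. Apply Proposition 3.3 $T$ times. Since $2^{1-T}\le\gamma\le\varphi$ and $2R_0+1\le R$, the last model satisfies
$$k\le R\varphi+Pu-u\quad\text{for some } u \text{ with } 0\le u\le R.\tag{11}$$
For $0\le l\le8R$, put
$$\eta=\frac{\theta}{8R},\qquad V^l=a-\sigma x^{(l)},\qquad B^l=1-l\eta+4\eta(R-u).$$
Note that $B^l\ge1-\theta$. We show by induction that $V^l\le B^l$, which is clear for $l=0$. By (11),
$$(1+K)B^{l+1}-PB^{l+1}=KB^l-4\eta(k-Pu+u)\ge KB^l-\theta\varphi/2 .$$

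Suppose $V_i^{l+1}>B_i^{l+1}$, and write $x=x^{(l+1)}$. Then $\sigma_ix_i<\theta$. Also $a_i>1-2\theta\ge1/2$, so $a_i=|z_i|$. Proposition 3.2 and (5) therefore give
$$(1+K_i)\sigma_ix_i\ge(P(\sigma x))_i+a_i-(Pa)_i+K_i\sigma_ix_i^{(l)}+(\mu-7T\theta)\varphi_i .$$
Since $\mu-7T\theta=T\theta\ge\theta/2$, this implies
$$((1+K)V^{l+1}-PV^{l+1})_i\le K_iV_i^l-\theta\varphi_i/2 .$$
The comparison principle completes the induction. Consequently
$$|z-x^{(8R)}|\le V^{8R}\le1-\theta+4\eta R=1-\theta/2.$$
Q.E.D.

We can now state the main result.

**Theorem 3.5.** Assume (1), with $A,b,E,D,d,\gamma$ known and at most $s$ nonzeros in each row of $E$. Let $z$ solve the ICP. Suppose that $x^0$ and $\rho$ are given with $\|x^0-z\|_d\le\rho$, and let $\varepsilon,\delta\in(0,1/3]$. There is a randomized method that returns $x$ with $\|x-z\|_d\le\varepsilon\rho$ with probability at least $1-\delta$. It makes
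$$O\big(\sqrt s\,\Lambda^{10}\ln(1/\varepsilon)\big),\qquad\Lambda=\ln\frac{n\ln(1/\varepsilon)}{\gamma\delta},$$
evaluations of $m$, and solves at most that many strictly diagonally dominant linear systems and box-constrained LCPs. The implied constant is absolute. The same conclusion holds, with $d=\mathbf 1$, for the fixed point of any mapping in standard form.

Three comments precede the proof. First, one evaluation supplies an admissible $\rho$, namely $\gamma^{-1}\|\min(x^0-m(x^0),D^{-1}(Ax^0+b))\|_d$. Second, $A$ may be dense and nonsymmetric. Third, the method needs to know $E$, which Pang's iteration does not. It also assumes exact arithmetic and has large constants, so we make no claim about its practical speed.

*Proof of Theorem 3.5.* By Proposition 2.1, it suffices to treat the standard form. Given $x$ and $\rho>0$ with $\|x-z\|\le\rho$, consider
$$y\mapsto\big(F(x+\rho y)-x\big)/\rho.$$
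This mapping is in standard form with the same $P$, and its fixed point has norm at most one. Apply Algorithm IV to it, obtaining $y$. Then replace $x$ by $x+\rho y$ and $\rho$ by $(1-\theta/2)\rho$.

By Proposition 3.4, the required accuracy is reached after
$$\lceil2\theta^{-1}\ln(1/\varepsilon)\rceil=O\big(\sqrt s\,L^{3/2}\ln(1/\varepsilon)\big)$$
steps, unless some step fails. If $L$ is a sufficiently large constant multiple of $\Lambda$, this number times $e^{-L}$ is at most $\delta$. Each step makes $O(L^8)$ evaluations. Q.E.D.

The next specialization assumes no sparsity. It includes the nonlinear complementarity problem of [14, Corollary 3.6].

**Corollary 3.6.** Suppose $|F(u)-F(v)|\le E|u-v|$ on $R^n$, where $E\ge0$ is known and has spectral radius less than one. Let $\kappa=\max(2,\|(I-E)^{-1}\|)$ and $\varepsilon,\delta\in(0,1/3]$. A given bound on the maximum-norm distance to the fixed point can be reduced by the factor $\varepsilon$, with probability at least $1-\delta$, using
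$$O\Big(\sqrt n\,\ln^{10}\!\Big(\frac{n\kappa\ln(\kappa/\varepsilon)}{\delta}\Big)\ln\frac\kappa\varepsilon\Big)$$
evaluations. The same holds for the problem $y\ge0$, $g(y)\ge0$, $y^Tg(y)=0$, provided $y-g(y)$ satisfies the stated Lipschitz condition.

*Proof.* The vector $d=(I-E)^{-1}\mathbf 1$ satisfies $1\le d\le\kappa$ and $Ed\le(1-1/\kappa)d$. After scaling by $d$, the mapping is in standard form with $s=n$ and $\gamma=1/\kappa$. Apply Theorem 3.5 with accuracy $\varepsilon/\kappa$. For the last assertion, take $F(y)=\max(0,y-g(y))$. Q.E.D.

## 4. Lower Bounds

In this section a method may perform arbitrary computations between evaluations, and $T$ denotes its number of evaluations.

**Theorem 4.1.** Let $T\ge1$, $n\ge s(T+1)$ and $\gamma\in(0,1/2]$. Take $A=D=I$, $b=d=\mathbf 1$, $x^0=0$ and $\rho=1$. There is a matrix $E$ with at most $s$ nonzeros per row, satisfying (1b), with the following property. For every method making at most $T$ evaluations, some $m$ satisfying (1a), with solution $\|z\|\le1$, forces an error of at least $((1-\gamma)(1-\vartheta))^T$:

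(a) with probability at least $3/4$, if the method is randomized and $\vartheta=\sqrt{2\ln(8T^2)/s}\le1/2$;

(b) with certainty, if the method is deterministic and $\vartheta=\sqrt{2T\ln(2T)}/s\le1/2$.

*Proof.* Divide $s(T+1)$ of the variables into blocks $x_{(0)},\dots,x_{(T)}$ of size $s$, and let $m$ vanish in the remaining components. Put $r_l=((1-\gamma)(1-\vartheta))^l$. For sign vectors $\sigma^0,\dots,\sigma^T\in\{\pm1\}^s$, define $m_{(0)}=\sigma^0$ and
$$m_{(l+1)}(x)=(1-\gamma)r_l\max\Big(0,\ \frac1s\big\langle\sigma^l,[x_{(l)}/r_l]_{\mathbf 1}\big\rangle-\vartheta\Big)\,\sigma^{l+1}.$$
Condition (1) holds with $E_{ij}=(1-\gamma)/s$ when $j$ lies in the block preceding that of $i$, and $E_{ij}=0$ otherwise. Pang's hypotheses also hold, with the splitting $(I,0)$. The solution is $z_{(l)}=r_l\sigma^l$.

Consider a simulated run in which evaluation $t$, at the point $x^t$, is answered correctly in blocks $0,\dots,t-1$ and by zero elsewhere. In this run $x^t$ does not depend on $\sigma^l$ for $l\ge t-1$, and the output does not depend on $\sigma^T$. The simulated run agrees with the true run provided
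$$\big\langle\sigma^l,[x^t_{(l)}/r_l]_{\mathbf 1}\big\rangle\le\vartheta s\quad\text{for }1\le t\le l+1\le T.\tag{12}$$

(a) Choose all signs independently and uniformly. By Hoeffding's inequality, (12) fails with probability at most $T^2e^{-s\vartheta^2/2}=1/8$. An error below $r_T$ requires the output to have the signs $\sigma^T$ in block $T$. In the simulated run this has probability at most $2^{-s}$, which is below $1/8$ because $\vartheta\le1/2$. Averaging over the signs gives a fixed $m$ with the asserted property.

(b) Choose $\sigma^l$ just after $x^{l+1}$ has been specified. At that time at most $T$ linear forms in $\sigma^l$ occur in (12), and their coefficients lie in $[-1,1]$. The subset of $[-1,1]^s$ on which these forms vanish has a vertex with at most $T$ components different from $\pm1$.

Round those components independently to $\pm1$, preserving their means. By Hoeffding's inequality, each form exceeds $\sqrt{2T\ln(2T)}$ with probability at most $1/(2T)$. So some rounding satisfies (12). Finally, choose $\sigma^T$ opposite to the signs of the output in block $T$. Q.E.D.

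**Corollary 4.2.** Let $s$ be sufficiently large, $n\ge s(s+1)$, $\gamma\in(0,1/2]$ and $e^{-\sqrt s}\le\varepsilon\le1/3$. Let $T^*$ be the least worst-case number of evaluations with which the task of Theorem 3.5 can be accomplished for $\delta=1/3$. There are absolute constants $c_1,C_1>0$ such that
$$c_1\min\Big\{\frac1\gamma,\sqrt{\frac s{\ln s}}\Big\}\ln\frac1\varepsilon\ \le\ T^*\ \le\ C_1\min\Big\{\frac1\gamma,\sqrt s\,\ln^{10}\frac n\gamma\Big\}\ln\frac1\varepsilon .$$
Every deterministic method needs at least $c_1\min\{1/\gamma,\ (s^2/\ln s)^{1/3}\}$ evaluations, even for $\varepsilon=1/3$.

*Proof.* The upper bound is the better of Theorem 3.5 and the iteration $x\leftarrow\max(m(x),x-D^{-1}(Ax+b))$.

Both lower bounds are immediate for a method using $T>s$ evaluations. For $T\le s$, Theorem 4.1 applies and gives $((1-\gamma)(1-\vartheta))^T\le\varepsilon$. Hence $2T(\gamma+\vartheta)\ge\ln(1/\varepsilon)$. Substituting the two values of $\vartheta$ proves the claims. Q.E.D.

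For example, let $n=s(s+1)$ and $\gamma=1/s$. A randomized method reduces the error bound by a factor of three with $O(\sqrt s\ln^{10}s)$ evaluations, while a deterministic method needs at least a constant times $s^{2/3}/\ln^{1/3}s$.

The sharpness proved here concerns the parameter $s$. In terms of $n$ alone and for small $\gamma$, Theorem 4.1 with $s$ of order $n^{2/3}$ gives a lower bound of $n^{1/3}$ up to logarithms, against $n^{1/2}$ in Corollary 3.6. We leave that gap open.
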